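# Monolingual Training Complexity in Word-Replacement Translation Models

Claude

*Autonomous unpublished manuscript*

*Exact decoding is NP-complete for IBM Model 1, which has been taken as a sign that training without bilingual text is expensive too. We show that it need not be. Suppose that French text is generated by Model 1, that the source is smooth and omits each word from a non-negligible share of sentences, that the translation table is well conditioned, and that sentences of a suitable polylogarithmic length are not too rare. Then the table can be recovered from French alone, up to the names of the English words, in quasi-polynomial time. The source need not be known or Markovian. Given an unrelated English corpus and the length table, assigning names reduces to graph isomorphism. For smoothed bigram sources with polynomially small probabilities and a length-preserving channel, training is equivalent to graph isomorphism, while decoding remains NP-complete. Without the conditioning assumption, training is NP-hard.*

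## 1. Introduction

Source-channel translation treats a French sentence as the noisy image of an English one (Brown et al., 1993). Knight (1999) asked three questions about such models: whether they can be trained efficiently from annotated text, decoded efficiently, and trained efficiently from unannotated text. He proved decoding NP-complete for Model 1, and closed by suggesting that monolingual training would be expensive as well.

Monolingual training has since become an active field (Ravi and Knight, 2011; Artetxe et al., 2018; Lample et al., 2018), but its methods carry no guarantees. Goldwasser et al. (2023) bound the amount of data needed and leave computation aside.

This paper addresses the third question for text that the model really generated. Under the conditions of Section 4, the problem splits in two. The dictionary entries can be found by convex programming, without any English. Attaching English words to them is then a graph isomorphism problem. Neither step decodes a sentence.

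## 2. Part-of-Speech Tagging

Tagging provides a useful comparison. A bigram source produces tags, and the channel replaces each tag with a word, keeping the order. If the transition and emission tables are well conditioned, both can be learned from raw text in polynomial time, up to renaming the tags (Mossel and Roch, 2006; Anandkumar, Hsu, and Kakade, 2012).

These algorithms examine three consecutive words, which are independent given the middle tag. Model 1 destroys this structure. It discards word order, skips some source words, and translates others repeatedly.

## 3. Substitution Ciphers

In a substitution cipher, only the names of the letters are unknown. Finding the most likely key for an arbitrary ciphertext is NP-hard under a bigram source (Nuhn and Ney, 2013). With plenty of ciphertext from the assumed source, however, we need only match two tables of statistics, as Rapp (1995) proposed for bilingual lexicons. We record a version that tolerates noise.

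Consider tables indexed by all strings of at most $k$ letters, where a string of length $k$ may also carry a flag. Let $M$ be the number of indices. Permutations of the alphabet act on strings letter by letter.

**Lemma 1.** Suppose tables $C,D$ satisfy $|C(x)-D(\pi x)|\le\delta$ for all $x$, for an unknown permutation $\pi$. With a graph isomorphism oracle, we can find in polynomial time a permutation $\rho$ with $|C(x)-D(\rho x)|\le 2M\delta$ for all $x$.

*Proof.* Sort the $2M$ entries and cut the list at every gap larger than $\delta$. Give each piece a color. Then $\pi$ preserves colors, and entries of one color differ by at most $2M\delta$.

Encode each table as a graph with a vertex for each letter and a path for each string. Join each path vertex to its letter, and label it with its position, the flag, and the entry's color. Isomorphisms correspond to color-preserving permutations. Finding an isomorphism of labeled graphs reduces to deciding graph isomorphism (Köbler, Schöning, and Torán, 1993). ∎

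Isomorphism of $N$-vertex graphs can be decided in quasi-polynomial time, meaning $\exp((\log N)^{O(1)})$ (Babai, 2016).

## 4. Machine Translation

We use Model 1 in the form given by Knight (1999), without an empty word. There are $v$ English words and $w$ French words.

> **Model 1 Channel.** Given an English sentence $e_1\cdots e_l$ with $l\ge1$:
> 1. Draw a French length $m$ from $\epsilon(m|l)$.
> 2. Draw positions $a_1,\dots,a_m$ independently and uniformly from $1,\dots,l$.
> 3. Draw each French word $f_j$ independently from $s(\cdot|e_{a_j})$.

Let $S$ be the $w\times v$ matrix with columns $s_e=s(\cdot|e)$, and let $c_e$ count the occurrences of word $e$ in the English sentence. We write $\|\cdot\|$ for the Euclidean norm. We write $\|\cdot\|_1$ for the sum of the absolute entries of a vector or matrix, or of the absolute coefficients of a polynomial. Sentences in a corpus are drawn independently.

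Fix one French length $m$ and condition on it. Suppose that the English length is then at most $L$, where $L\ge2$. Let $n\ge12$ be an upper bound on $v,w,m,L$. We assume:

- **Smoothness.** English sentences that differ in one word have probabilities within a factor $n$.
- **Absence.** $P(c_e=0)\ge1/n$ for every word $e$.
- **Conditioning.** The smallest singular value of $S$ is at least $1/n$.

A bigram source is smooth if its probabilities are at least $n^{-1/2}$. Any source at all becomes smooth if each word is independently replaced by a uniformly random word with probability $v/n$.

**Theorem 1.** Under these assumptions, choose $K$ in either of two ways:

1. $K=\lceil16\sqrt L\ln n\rceil$.
2. $K=\lceil250\ln n/\ln A\rceil$, provided that $l=L$ always and $\mathbb E[A^{c_e}]\le n$ for every $e$, where $A\ge256$.

Put $d=4K+4$, and suppose $m\ge d$. There is a randomized algorithm that reads $n^{O(d)}$ French sentences of length $m$ and runs in time $n^{O(d)}$. With probability at least $1-1/n$, it returns the columns of $S$ in some order, each with $\ell_1$ error at most $1/n$. It is told $v,n,L,K$ and which case applies, but neither the source nor $\epsilon$.

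For example, with Knight's bound $l\le2m$, case 1 applies once $m$ is a large constant times $\log^2n$. The time is then $n^{O(\log^2n)}$. Case 2 takes polynomial time when $A=n^{\Omega(1)}$.

Symmetries of the source may make the English names impossible to determine, so we measure training by the French it predicts. The *$k$-prefix* of a sentence consists of its first $k$ words, flagged if more words follow. A shorter sentence is its own $k$-prefix. Let $C$ be the unconditioned distribution of the $k$-prefix of the aligned English string $e_{a_1}\cdots e_{a_m}$.

**Theorem 2.** Let $N\ge12$ bound $v$, $w$, $k$, and the reciprocal of the smallest singular value of $S$. Suppose the hypotheses of Theorem 1 hold with $n\ge N^{2k+8}$. We are given $\epsilon$, a French corpus, and an independent English corpus from the same source.

With a graph isomorphism oracle, in time $n^{O(d)}/P(\text{French length }m)$ and with probability at least $1-1/N$, we can find a table $\hat s$ such that, for some permutation $\phi$ of the English words,

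$$\|\hat s_e-s_{\phi(e)}\|_1\le 1/n\ \text{ for all }e,\qquad \sum_x|C(x)-C(\phi x)|\le1/N.$$

This table reproduces the French $k$-prefix distribution with $\ell_1$ error at most $1/N$.

In particular, if $C$ has no nontrivial approximate symmetry of this kind, we recover the true table with the correct names.

We now specialize to bigram sources $b$, with a boundary symbol and no empty sentences. Fix constants $a\ge1$ and $k\ge2$. Call a model *$p$-regular* if:

- all bigram probabilities, including those into and out of the boundary, lie in $[v^{-a},p]$;
- $w\le v^a$;
- the smallest singular value of $S$ is at least $v^{-a}$.

Call $\epsilon$ *length-preserving* if $m=l$ always.

> **M1-TRAIN.** Given $b$, $\epsilon$, and samples of French generated with an unknown table $s$, return with probability at least $2/3$ a table that reproduces the French $k$-prefix distribution with $\ell_1$ error at most $v^{-a}$.

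**Theorem 3.**

1. There is a constant $p_0=p_0(a,k)>0$ such that M1-TRAIN takes quasi-polynomial time in both of these settings:
   - $p_0$-regular models with length-preserving $\epsilon$;
   - $(p_0/\ln v)$-regular models in which $l\le2m$ always, and each $m\ge1$ has some $l$ with $\epsilon(m|l)\ge v^{-a}$.
2. Let $a\ge10$ and $0<\gamma\le1/2$. On $v^{-\gamma}$-regular models with length-preserving $\epsilon$, M1-TRAIN is equivalent to graph isomorphism under randomized polynomial-time reductions. Decoding these models is NP-complete.
3. If the singular value condition is dropped from part 2, and the constant $a$ is large enough, M1-TRAIN is NP-hard under randomized reductions.

Sections 4.1–4.4 prove Theorem 1, and all expectations there are conditioned on $m$. The plan is to build a convex test for whether a vector is a mixture of the unknown columns, and then to find the corners of the set that passes. Figure 1 summarizes the algorithm.

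```
Given French sentences of length m:
1. estimate the distribution of their first d words
2. from it, estimate the polynomials Q and R of Section 4.1
3. let T be the set of x for which Phi_x is nearly a sum of squares
4. repeat v times:
   a. draw a random direction g orthogonal to the points found so far
   b. find a point x of T that nearly maximizes |<g,x>|
5. project the v points onto the set of probability vectors
```

**Figure 1.** Learning the columns of a Model 1 table from French alone.

### 4.1 Telling Absent Words from Present Ones

Put $y_e=Lc_e/l$. Then $y_e$ is either zero or lies in $[1,L]$. A polynomial of low degree can exploit this gap. Throughout, let $\tau=n^{-30}$.

**Lemma 2.** In both cases of Theorem 1, there is an explicit polynomial $q$ of degree $K$, with $q(0)=1$ and all roots real and at least 1, such that $r(X)=Xq(X)$ satisfies

$$\mathbb E\,r(y_e)^4\le\tau^4\quad\text{for every }e.$$

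*Proof.* In case 1, let $T_K$ be the Chebyshev polynomial and take

$$q(X)=T_K\!\left(\frac{L+1-2X}{L-1}\right)\Big/\,T_K\!\left(\frac{L+1}{L-1}\right).$$

Its roots lie in $[1,L]$. On that interval,

$$|q(X)|\le2\left(\frac{\sqrt L-1}{\sqrt L+1}\right)^K\le2\exp(-2K/\sqrt L)\le2n^{-32}.$$

Since $r(0)=0$, we always have $|r(y_e)|\le2n^{-31}\le\tau$.

In case 2, $y_e=c_e$ is an integer. Take $q(X)=\prod_{i=1}^K(1-X/i)$, so that $|r(c)|=(K+1)\binom c{K+1}$ for integers $c\ge0$. Put $\alpha=A^{1/4}-1\ge A^{1/8}$. The binomial theorem gives $\binom c{K+1}\alpha^{K+1}\le A^{c/4}$. As $K+1\le m\le n$,

$$\mathbb E\,r(c_e)^4\le(K+1)^4A^{-(K+1)/2}\,\mathbb E[A^{c_e}]\le n^5n^{-125}=\tau^4.\qquad∎$$

The location of the roots has two further consequences:

$$q(X)\ge1\ \text{ for }X\le0,\qquad q(X)^2\le(1+\tau)^{2K}\le3\ \text{ for }|X|\le\tau.\tag{1}$$

Now introduce a variable $u_f$ for each French word, and define the linear forms

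$$t_e=\langle s_e,u\rangle,\qquad X=\sum_e y_et_e.$$

Given the English sentence, the French words are independent with distribution $Sy/L$. Hence

$$\mathbb E\,X^j=L^j\,\mathbb E[u_{f_1}\cdots u_{f_j}]\qquad(j\le m).\tag{2}$$

So the first $d$ French words determine the following polynomials in $u$:

$$Q(u)=\mathbb E\,q(X)^2,\qquad R(u)=\mathbb E\,r(X)^4.$$

For a candidate vector $x\in\mathbb R^w$, put

$$\Phi_x(u)=Q(u)\langle x,u\rangle+11\tau+n^2\tau^{-3}R(u).$$

This polynomial has degree at most $d$, and its coefficients are affine in $x$.

### 4.2 Certifying the True Columns

**Lemma 3.** If $x$ is a convex combination of columns of $S$, then $\Phi_x$ is a sum of squares of polynomials.

*Proof.* It suffices to take $x=s_e$. We use twice the classical fact that a nonnegative real polynomial in one variable is a sum of squares.

Fix an English sentence $e_1\cdots e_l$. Let $X_j$ be the form $X$ for the sentence obtained by changing word $j$ to $e$. Then $X_j=X+(L/l)(t_e-t_{e_j})$. Summing over $j$ gives

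$$t_e=\frac1L\sum_{j=1}^lX_j-\frac{l-1}{L}X.\tag{3}$$

The polynomial $Y+\tau+r(Y)^2/\tau$ is nonnegative. This is clear for $Y\ge0$. For $Y<0$, (1) gives $r(Y)^2\ge Y^2$, and $\tau+Y^2/\tau\ge2|Y|$. Therefore

$$q(X)^2\left(X_j+\tau+\frac{r(X_j)^2}{\tau}\right)+\frac{\left(\tau^2q(X)^2-r(X_j)^2\right)^2}{2\tau^3}$$

is a sum of squares. It expands to

$$q(X)^2X_j+\tau q(X)^2+\frac\tau2q(X)^4+\frac{r(X_j)^4}{2\tau^3}.$$

Sum over $j$, divide by $L$, and use (3). We find that

$$q(X)^2t_e+h(X)+\frac1{2L\tau^3}\sum_{j=1}^lr(X_j)^4\tag{4}$$

is a sum of squares, where

$$h(X)=\frac{l-1}LXq(X)^2+\frac lL\left(\tau q(X)^2+\frac\tau2q(X)^4\right).$$

We next bound $h$ as a function of one real variable. If $|X|\le\tau$, then (1) gives $h(X)\le3\tau+3\tau+4.5\tau$. If $|X|>\tau$, we substitute $q=r/X$ and get

$$h(X)\le\frac{2r(X)^2}{\tau}+\frac{r(X)^4}{2\tau^3}\le\tau+\frac{3r(X)^4}{2\tau^3}.$$

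Thus $11\tau+2\tau^{-3}r(X)^4-h(X)$ is nonnegative, and so is a sum of squares. Add it to (4) and average over English sentences. This shows that

$$Q(u)t_e+11\tau+2\tau^{-3}R(u)+\frac1{2\tau^3}\,\mathbb E\,\frac1L\sum_{j=1}^lr(X_j)^4\tag{5}$$

is a sum of squares.

Finally we use smoothness. For a fixed position $j$, at most $v$ sentences are changed into any given sentence. Each has at most $n$ times that sentence's probability. Hence

$$n^2R(u)-\mathbb E\,\frac1L\sum_{j=1}^lr(X_j)^4$$

is a nonnegative combination of fourth powers. Adding $1/(2\tau^3)$ times this polynomial to (5) leaves $R$ with coefficient $(2+n^2/2)\tau^{-3}$. We may raise that coefficient to $n^2\tau^{-3}$, since $R$ is itself a sum of squares. ∎

### 4.3 Rejecting Everything Else

Put $\zeta=(\tau/2)^{d+1}$. Estimate the distribution of the first $d$ French words, and use (2) to form an empirical version $\hat\Phi_x$.

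That distribution has at most $n^d$ outcomes, and $\|q\|_1\le2^K$. So an $\ell_1$ error in it is magnified by at most $n^{O(d)}$ in $\hat\Phi_x$. With $n^{O(d)}$ sentences, we therefore have

$$\|\hat\Phi_x-\Phi_x\|_1\le\zeta/2\quad\text{whenever }\|x\|\le2,$$

except with probability $n^{-2}$. Assume that this holds.

Let $T$ consist of those $x$ with $\sum_fx_f=1$ and $\|x\|\le2$ for which some sum of squares $G$ of degree at most $d$ satisfies $\|\hat\Phi_x-G\|_1\le\zeta$.

**Lemma 4.** The set $T$ contains every column of $S$. Every point of $T$ is within Euclidean distance $n^{-25}$ of their convex hull.

*Proof.* The first claim follows from Lemma 3.

For the second, take $x\in T$. Then $\Phi_x$ is within $2\zeta$ of a sum of squares, so

$$\Phi_x(u)\ge-2\zeta(2/\tau)^d=-\tau\quad\text{whenever }\|u\|\le2/\tau.\tag{6}$$

Write $x=S\alpha+z$, with $z$ orthogonal to every column. Conditioning gives $\|\alpha\|\le2n$.

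Fix a word $e$. The column space contains a vector $u^e$, of norm at most $n$, whose inner product is 1 with $s_e$ and 0 with the other columns. Put $u=u^e-z/(\tau\|z\|)$, or $u=u^e$ if $z=0$. Then $\|u\|\le2/\tau$, and

$$X=y_e,\qquad\langle x,u\rangle=\alpha_e-\|z\|/\tau.$$

Absence gives $Q(u)\ge1/n$, and Lemma 2 gives $R(u)\le\tau^4$. By (6),

$$Q(u)\langle x,u\rangle\ge-(12+n^2)\tau\ge-2n^2\tau.$$

Writing $\beta=2n^3\tau$, we conclude that

$$\alpha_e-\|z\|/\tau\ge-\beta\quad\text{for every }e.$$

So every $\alpha_e\ge-\beta$, and $\|z\|\le3n\tau$. Also $\sum_e\alpha_e=1-\sum_fz_f$ is within $\beta$ of 1. Zeroing the negative entries of $\alpha$ and normalizing changes it by at most $3n\beta$ in $\ell_1$. The columns have Euclidean norm at most 1, so $x$ is within $3n\tau+3n\beta\le n^{-25}$ of their convex hull. ∎

We can optimize over $T$ efficiently. Write $G=Z^\top\Gamma Z$, where $\Gamma$ is positive semidefinite and $Z$ lists the products of monic Hermite polynomials of total degree at most $d/2$. The constraints on $(x,\Gamma)$ are convex and have size $n^{O(d)}$.

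The feasible region is bounded, since the trace of $\Gamma$ is at most the Gaussian mean of $G$, which is $n^{O(d)}$. Within the hyperplane $\sum_fx_f=1$, it contains a ball of radius $n^{-O(d)}$, since true columns use only half of the allowance $\zeta$. The ellipsoid method (Grötschel, Lovász, and Schrijver, 1988) thus finds a point of $T$ maximizing a given linear function to within $n^{-25}$, in time $n^{O(d)}$.

### 4.4 Finding the Corners

We use random orthogonal directions, in the manner of Bhattacharyya and Kannan (2020). Suppose we have found points within $n^{-15}$ of some of the columns, one point per column. Call the remaining columns *new*.

Let $\Pi$ be the projection orthogonal to the points found, and let $g$ be the image under $\Pi$ of a standard Gaussian vector. Maximize both $\langle g,x\rangle$ and $-\langle g,x\rangle$ over $T$, and keep the better point.

Replacing the old columns of $S$ by the points found leaves its smallest singular value at least $1/(2n)$. So for distinct new columns, the vectors $\Pi s_e$ and $\Pi(s_e\pm s_{e'})$ have norm at least $1/(2n)$. Up to sign, there are at most $n^2$ of them.

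A centered Gaussian with standard deviation $\sigma$ falls in $[-\lambda,\lambda]$ with probability at most $\lambda/\sigma$. Together with Markov's inequality, this shows that except with probability $3n^{-3}$,

$$\|g\|\le n^2,\qquad|\langle g,s_e\rangle|\ge n^{-6},\qquad|\langle g,s_e\pm s_{e'}\rangle|\ge n^{-6}$$

for all distinct new columns. Old columns then have $|\langle g,s_e\rangle|\le n^{-13}$. Hence one new column $s_*$ maximizes $|\langle g,s_e\rangle|$, with a margin of at least $n^{-6}/2$.

By Lemma 4, the point $x$ that we keep is within $n^{-25}$ of a convex combination of columns. Let $\alpha_*$ be the weight of $s_*$ in that combination. Then

$$|\langle g,s_*\rangle|-n^{-25}\le|\langle g,x\rangle|\le|\langle g,s_*\rangle|-\tfrac12(1-\alpha_*)n^{-6}+n^{-23}.$$

So $1-\alpha_*\le4n^{-17}$, and $\|x-s_*\|\le9n^{-17}\le n^{-15}$. The error does not grow from round to round, and the slack allows $g$ to be rounded to $O(\log n)$ bits per entry.

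After $v$ rounds, project each point onto the set of probability vectors. This does not increase its Euclidean error, so its $\ell_1$ error is below $1/n$. The total failure probability is at most $4n^{-2}\le1/n$. This proves Theorem 1. ∎

### 4.5 Naming the Columns

We now prove Theorem 2. Run Theorem 1 on the sentences of length $m$. This gives a matrix $\hat S$ whose column $\pi(e)$ is within $1/n$ of $s_e$, for an unknown permutation $\pi$.

The smallest singular value of $\hat S$ is at least $1/(2N)$. Its pseudoinverse therefore maps $s_e$ to within $\ell_1$ distance $N^2/n$ of the unit vector at $\pi(e)$.

The French $k$-prefix distribution results from applying $S$ to each position of $C$. Applying the pseudoinverse to each position in turn gives a table $D$ with

$$\sum_x|D(\pi x)-C(x)|\le(1+N^2/n)^k-1\le2N^3/n.$$

We estimate $D$ from the French corpus. We estimate $C$ by running steps 1 and 2 of the channel on the English corpus. Since $N^k\le n$, a total of $n^{O(1)}$ sentences makes both $\ell_1$ errors at most $N^3/n$, except with probability $1/(2N)$.

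Apply Lemma 1 to the estimates, with $\delta=N^4/n$ and $M\le N^{k+1}$. It returns a permutation $\rho$. For $\phi=\pi^{-1}\rho$,

$$\sum_x|C(x)-C(\phi x)|\le M(2M+2)\delta\le3N^{2k+6}/n\le3/N^2.$$

Assign column $\rho(e)$ of $\hat S$ to word $e$. This column is within $1/n$ of $s_{\phi(e)}$. The resulting French $k$-prefix distribution has error at most $3/N^2+k/n\le1/N$. ∎

### 4.6 Bigram Sources

Here we prove the upper bounds in Theorem 3. We may take $v$ large. Put $N=v^a$ and $n=N^{2k+8}$.

Changing one word changes two bigram factors, so a $p$-regular source is smooth. At each step, it avoids the boundary with probability at least $1-p$. It avoids both the boundary and a given word with probability at least $1-2p$, and it stops with probability at least $1/N$. Hence

$$P(l)\ge\frac{(1-p)^l}N,\qquad P(c_e=0\mid l)\ge\frac{(1-2p)^l}N,\qquad \mathbb E[A^{c_e}\mid l]\le N\left(\frac{1+Ap}{1-p}\right)^l.\tag{7}$$

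The last bound holds because each step multiplies the expectation of $A^{c_e}$ by at most $1+Ap$. We use (7) in three ways.

- **Length-preserving $\epsilon$ and $p=v^{-\gamma}$.** Use case 2 of Theorem 1 with $A=v^\gamma$ and $m=L=d$, which is a constant. The hypotheses follow from (7), and the time is polynomial.
- **Length-preserving $\epsilon$ and $p=p_0$.** Use case 2 with $A=256$ and $m=L=d=O(\log n)$. The hypotheses follow from (7) if $p_0$ is small enough. The time is $v^{O(\log v)}$.
- **General $\epsilon$ and $p=p_0/\ln v$.** Use case 1 with $L=2m$, where $m$ is a large constant times $\ln^2n$, so that $m\ge d$. Absence follows from (7) if $p_0$ is small enough. The time is $v^{O(\log^2v)}$.

In each setting, (7) also shows that French length $m$ has probability $v^{-O(1)}$. Theorem 2 now solves M1-TRAIN in the stated time, with oracle calls on graphs of polynomial size. Babai's algorithm answers these in quasi-polynomial time.

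It remains to prove the lower bounds. We give two reductions, one for each obstacle to training.

### 4.7 Reduction 1 (from Graph Isomorphism Problem)

Let $G$ be a graph on $v\ge6$ vertices, with Laplacian $\Lambda_G$. Let $J$ be the all-ones matrix, and put $B_G=J-\Lambda_G/(2v)$. We create one English word and one French word per vertex, and set

$$b(e'|e)=\frac{B_G(e,e')}{v+1},\qquad b(\text{boundary}|e)=\frac1{v+1},\qquad b(e|\text{boundary})=\frac1v.$$

All these probabilities lie in $[v^{-2},v^{-1/2}]$. Take $\epsilon$ length-preserving.

In a two-word French sentence, both words align to the same position with probability $1/2$. So the probabilities of two-word sentences form the matrix

$$\frac{SH_GS^\top}{2v(v+1)^2},\qquad H_G=B_G+vI.$$

The eigenvalues of $\Lambda_G$ lie in $[0,v]$, so those of $H_G$ are at least 1. Also $\|H_G\|_1=2v^2$.

Given graphs $G$ and $G'$, we hand the trainer the source for $G$. We generate its French from the source for $G'$, using the identity table. If the graphs are isomorphic, this French has exactly the distribution produced by the source for $G$ with a permutation table. A successful trainer then returns $\hat S$ with

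$$\|\hat SH_G\hat S^\top-H_{G'}\|_1\le\delta,\qquad\delta=8v^{-7}.$$

Thus $\hat SH_G\hat S^\top-(1-\delta)H_{G'}$ is positive semidefinite. Isomorphic graphs have $\det H_G=\det H_{G'}$, so Hadamard's inequality gives

$$\prod_e\|\hat s_e\|^2\ge(\det\hat S)^2\ge1-v\delta.$$

The squared norm of a probability vector is at most its largest entry. Every column of $\hat S$ therefore has an entry of at least $1-v\delta$.

Round each column to the nearest unit vector, and call the result $U$. Each column moves by at most $2v\delta$ in $\ell_1$, so

$$\|UH_GU^\top-H_{G'}\|_1\le\delta+4v\delta\cdot2v^2<\frac1{2v}.$$

All entries are multiples of $1/(2v)$, so the two matrices are equal. Since $H_{G'}$ is nonsingular, $U$ is a permutation matrix, and it carries $G$ to $G'$. We answer yes only if the trainer finishes within its time bound and its rounded table is an isomorphism. Nonisomorphic graphs are never accepted.

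The same sources make decoding hard, by a smoothed form of Knight's first reduction. Take the identity table and a French sentence containing every word once. Its possible decodings are the orderings of the vertices, and all have the same channel probability. The source probability of an ordering is proportional to $(1+1/(2v))^i$, where $i$ counts consecutive pairs that are edges. The best ordering has $i=v-1$ exactly when $G$ has a Hamilton path. Membership in NP is as in Knight (1999). This proves part 2 of Theorem 3.

### 4.8 Reduction 2 (from 3-Partition Problem)

An instance of 3-Partition has $v=3w$ integers $z_e$, strictly between $B/4$ and $B/2$, with sum $wB$. It asks whether they can be divided into $w$ groups of sum $B$. This is NP-complete even when $B$ is bounded by a fixed polynomial in $v$ (Garey and Johnson, 1979).

We create a source that draws words independently with probabilities $\mu_e=z_e/(wB)$ and stops after each with probability $1/(v+1)$. For large $v$, its bigram probabilities lie in $[v^{-2},v^{-1/2}]$. Again $\epsilon$ is length-preserving.

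If a partition exists, consider the table that translates each word into the name of its group. The group names are independent and uniform over $w$ values. So we can generate the resulting French without knowing the partition.

Let $\hat S$ be a successful trainer's answer, put $\delta=4v^{1-a}$, and let $\nu$ be the uniform distribution on French words. Lengths 1 and 2 each have probability at least $1/(4v)$. One-word sentences give $\|\hat S\mu-\nu\|_1\le\delta$. The probability that a two-word sentence repeats its word gives

$$\frac12\|\hat S\mu\|^2+\frac12\sum_e\mu_e\|\hat s_e\|^2\ge\frac1{2w}+\frac12-\delta.$$

Since $\|\hat S\mu\|^2\le1/w+2\delta$, we obtain

$$\sum_e\mu_e\left(1-\max_f\hat s(f|e)\right)\le4\delta.$$

Round the columns as before to get $U$. Then $\|U\mu-\nu\|_1\le9\delta$, which is below $1/(wB)$ when $a$ is large enough. Both vectors consist of multiples of $1/(wB)$, so they are equal. Thus $U$ describes a partition, which we can verify. This completes the proof of Theorem 3. ∎

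## 5. Discussion

Knight traced the cost of decoding to word order and to overlapping dictionary entries. Under our assumptions, neither makes training NP-hard. Word order is never reconstructed, and entries may overlap completely as long as they remain linearly independent with an inverse polynomial margin. Our two reductions expose different obstacles. Symmetry in the source costs exactly as much as graph isomorphism, while linear dependence in the channel, even from plain synonyms, brings NP-hardness.

The closest earlier algorithms come from topic modeling, with English words in the role of topics. They place further structure on one side of the model:

- On the table, they assume anchor words (Arora, Ge, and Moitra, 2012) or an expanding pattern of nonzero entries (Anandkumar et al., 2013).
- On the source, they assume a Dirichlet distribution (Anandkumar et al., 2012) or documents devoted almost entirely to each topic (Bhattacharyya and Kannan, 2020).

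Theorem 1 needs none of these. To our knowledge, it is the first guarantee of its kind for Model 1 with an arbitrary well-conditioned table.

Several ingredients have precedents. Barak, Kelner, and Steurer (2015) use sums of squares to learn dictionaries, under moment conditions that limit correlation among the hidden coordinates. Jaffe et al. (2018) exploit the discreteness of binary hidden variables. Separating zero from positive counts with a Chebyshev polynomial is familiar from Nisan and Szegedy (1994). Zubia and Jansen (2026) show that comparing two given hidden Markov models up to renaming is equivalent to graph isomorphism. The main new ingredient is Lemma 3, which turns smoothness of the source into a convex description of the channel.

The results have limits. The constants and exponents are far from practical. The French must be generated by the model, and the English used for naming must come from the same source. M1-TRAIN matches $k$-word statistics, and recovers the true names when those statistics have no approximate symmetry. It does not maximize the likelihood of an arbitrary corpus. Finally, equation (2) relies on Model 1 choosing alignments independently. Whether similar guarantees hold for the fertility channels of Models 3–5 remains open.
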